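\documentclass{amsart}
\usepackage{algpseudocode}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\bu{\mathbf{u}}
\DeclareMathOperator{\fma}{fma}

\begin{document}

\title[Optimal bounded compensation of the reciprocal square root]{Seven Operations and Depth Five Are Optimal for Bounded Compensation of the Reciprocal Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Borges computes $1/\sqrt{x}$ with seven floating-point operations, in depth five, so that the relative error before the last rounding is $O(\bu^2)$, where $\bu$ is the unit roundoff. We prove that both numbers are optimal among straight-line programs of fused multiply-adds (FMAs), divisions and square roots whose constants stay bounded and whose divisors and radicands stay away from zero. On any fixed interval and in every large enough precision, such a program with six operations, or with depth four, has worst-case relative error $\Omega(\bu)$ before its last rounding. So does such a program of any fixed length that lacks the FMA. These bounds concern the actual rounding errors. We also show what can be gained outside these hypotheses. With a constant of size about $\bu^{-1/2}$, depth four gives error $O(\bu^{3/2})$ before the last rounding. If one asks only for relative error $\bu+O(\bu^2)$ after the last rounding, six operations suffice on $[1,4]$.
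\end{abstract}


\maketitle

Borges \cite{borges} uses the FMA to remove the first-order rounding errors from a naive reciprocal square root, so that essentially only the last rounding remains. He deduces the relative error bound $\bu+O(\bu^2)$, which he calls \emph{weak rounding}. Borges, Jeannerod and Muller \cite{BJM} sharpened the error analysis, showed that neither this Newton step nor its Halley variant always rounds correctly, and gave an algorithm that does. Our question is whether the compensation can be made cheaper. We show that, for programs with bounded constants and with divisors and radicands bounded away from zero, it cannot be made shorter or shallower once the precision is large. We then give two algorithms that mark the limits of this statement.

We know of no earlier lower bound for this problem. The closest result is that of Kornerup, Lef\`evre, Louvet and Muller \cite{KLLM}, who showed by exhaustive search that 2Sum has minimal size and depth among branch-free algorithms built from additions and subtractions. Here the constants are free and may change with the precision, so there is no finite list of programs to test. Demmel, Dumitriu and Holtz \cite{DDH} prove impossibility results in a model where rounding errors are independent and arbitrary. Actual rounding errors are correlated and often zero, and many short algorithms rely on that. We use the familiar first-order expansion of the error \cite{Linnainmaa,Langlois}, but replace independence by the fact that floating-point numbers lie on a grid.

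We work in radix~2 with rounding to nearest and an unbounded exponent range.

\section{Mathematical Preliminaries}

Let $\F$ be the set of floating-point numbers of precision $p$, let $fl$ denote rounding, and put $\bu=2^{-p}$. Fix a compact interval $I\subset(0,\infty)$ of positive length and a number $\gamma>0$. The function to be computed is
$$g(x)=\gamma/\sqrt{x}.$$
The case of interest is $\gamma=1$, but the general case costs nothing more.

A \emph{program} has an input $x$, some constants in $\F$, and a fixed sequence of rounded operations $\fma(a,b,c)=fl(ab+c)$, $fl(a/b)$ and $fl(\sqrt a)$. Additions and multiplications are the FMAs with $b=1$ or $c=0$. The input, the constants and the operations are the \emph{nodes}. An operand is any earlier node, and may be negated at no cost. The \emph{depth} of a node is the largest number of operations on a path ending at it. The depth of the program is that of its last operation.

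A program is \emph{$C$-bounded} if its constants have absolute value at most $C$ and, for every $x\in\F\cap I$, each computed divisor has absolute value at least $1/C$ and each computed radicand is at least $1/C$. Constants such as $\bu$ and $1+2\bu$ are allowed.

Let $\hat y(x)$ be the exact result of the last operation on its computed operands, so that the program returns $fl(\hat y(x))$. The \emph{defect} of the program is
$$\Delta=\frac1{\bu}\max_{x\in\F\cap I}\left|\frac{\hat y(x)}{g(x)}-1\right|.$$
If $\Delta\le\frac12$, the returned value is within $\frac12+\Delta$ ulp of $g(x)$. By compensation we mean making $\Delta$ tend to zero as $p$ grows. A traditional proof of weak rounding always establishes this. Indeed, if the last rounding is treated as an arbitrary factor $1+\delta$ with $|\delta|\le\bu$ and the resulting relative error bound is $(1+\epsilon)\bu$, then the choices $\delta=\pm\bu$ give $\Delta\le\epsilon/(1-\bu)$.

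We need two classical facts about irreducible complex algebraic curves.
\begin{enumerate}
\item[(G1)] A curve of degree $n$ that spans $\mathbb P^n$ is a rational normal curve \cite[Lecture 18]{Harris}. Thus its function field is $\mathbb C(t)$, and for any generator $t$ the affine functions on it are exactly the $P(t)/P_0(t)$ with $\deg P\le n$, for one fixed polynomial $P_0$.
\item[(G2)] A curve that spans $\mathbb P^3$ and lies on three linearly independent quadrics has degree $3$.
\end{enumerate}
For (G2), recall that a general plane section has no three points collinear \cite[Chapter III]{ACGH}. The quadrics restrict to three independent conics through the section, whereas four such points lie on only two.

\section{The cost of compensating the reciprocal square root}

The algorithm of \cite{borges} is the following. Operations on the same line have the same depth.

\begin{algorithm} Borges's Newton compensation
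\hrule
\begin{algorithmic}
\State $r=1/x$;\quad $m=-0.5*x$
\State $y=\mathrm{sqrt}(r)$;\quad $\sigma=\fma(m,r,0.5)$
\State $\tau=\fma(y,y,-r)$
\State $\nu=\fma(m,\tau,\sigma)$
\State \Return $\fma(y,\nu,y)$
\end{algorithmic}
\hrule
\label{newton}
\end{algorithm}

The values $\sigma,\tau,\nu$ have relative size $O(\bu)$, so $\nu=(1-xy^2)/2+O(\bu^2)$. Quadratic convergence of Newton's method gives $\Delta=O(\bu)$ for $\gamma=1$. The algorithm has seven operations and depth five, and it is $C$-bounded with $C$ depending only on $I$. For $g(x)=1/\sqrt{2x}$ one can take $r=0.5/x$ and $m=-x$, which saves an operation. No other value of $\gamma$ allows this saving.

\begin{theorem}\label{main}
Given $I$, $\gamma$, $C$ and $n$, there are $\epsilon>0$ and $p_0$ such that in every precision $p\ge p_0$ a $C$-bounded program has $\Delta\ge\epsilon$ in each of the following cases:
\begin{enumerate}
\item[(a)] it has at most six operations and $\gamma^2\ne\frac12$;
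\item[(b)] it has depth at most four;
\item[(c)] it has at most $n$ operations, each an addition, multiplication, division or square root.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{Error Analysis}\label{analysis}

Suppose that one of the three statements is false. Then there is a sequence of $C$-bounded programs of that kind with $p\to\infty$ and $\Delta\to0$. After unused operations are deleted their lengths are bounded, by $40$ in case (b). Pass to a subsequence in which the programs differ only in their vectors of constants $\mathbf c_p$, and $\mathbf c_p\to\mathbf c$.

By induction on the nodes, the computed value $v(x)$ of each node $v$ satisfies $v(x)-f_v(x)\to0$ uniformly on $\F\cap I$, where $f_v$ is its value in exact arithmetic with the constants $\mathbf c$. Since $\F\cap I$ becomes dense in $I$, the limiting divisors and radicands inherit the bound $1/C$ on all of $I$. So each $f_v$ is algebraic and analytic on $I$, and each operation is smooth near the points where it is used. If $F_v(x,\mathbf c')$ is the exact value of $v$ for constants $\mathbf c'$ near $\mathbf c$, then $F_v$ is smooth and
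\begin{equation}\label{forward}
v(x)=F_v(x,\mathbf c_p)+O(\bu).
\end{equation}

Call $v$ \emph{null} if $f_v\equiv0$, and \emph{main} otherwise. The \emph{sources} are the input, the constants, and the main operations other than the last. Divisors and radicands are sources. By expanding the null operations without rounding, we write the exact result of the last operation as a smooth function $\Phi$ of the values of the sources, regarded as independent variables. A null operation has value $o(1)$ and hence rounding error $o(\bu)$. Therefore
\begin{equation}\label{tail}
\hat y(x)=\Phi\big((v(x))_{v\text{ a source}}\big)+o(\bu).
\end{equation}
Let $w_v(x)$ be the partial derivative of $\Phi$ with respect to the source $v$, evaluated at the limiting values of the sources. It is analytic on $I$.

If the rounding errors were independent, $w_v$ would have to vanish for every main operation $v$. The next lemma is the substitute that holds in actual arithmetic. Its two variables are independent.

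\begin{lemma}\label{grid}
For all $x,z\in I$ we have $\sum_v w_v(x)f_v''(z)=0$, the sum being over the sources.
\end{lemma}

\begin{proof}
The span over $\mathbb Q$ of the functions $w_v$, $f_v$ and $g'$ is countable, and each nonzero member has finitely many zeros in $I$. Choose an irrational $z$ in the interior of $I$ that is none of these zeros, and choose $x_p\in\F$ with $x_p\to z$. Fix a large power of two $j$. For large $p$ both $x_p$ and $x_p+j\bu$ lie in $\F\cap I$. For each source put
$$q_v=\frac{v(x_p+j\bu)-v(x_p)}{\bu}.$$
By (\ref{forward}), once $p$ is large in terms of $j$,
\begin{equation}\label{slope}
|q_v-jf_v'(z)|\le L
\end{equation}
with $L$ independent of $j$.

For a constant, $q_v=0$. Any other source has $f_v(z)\ne0$, so its two values are floating-point numbers bounded away from zero. They are therefore integer multiples of $2^{-e}\bu$, with $e$ independent of $p$. Thus the vector $(q_v)$ takes finitely many values, all rational, and we may pass to a subsequence on which it is constant.

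Subtract (\ref{tail}) at the two inputs, divide by $\bu$, and use $\Delta\to0$. In the limit,
$$\sum_v q_vw_v(z)=jg'(z).$$
This relation has rational coefficients. By the choice of $z$ it holds identically, that is, $\sum_v q_vw_v(x)=jg'(x)$ for all $x\in I$. Divide by $j$ and let $j\to\infty$. By (\ref{slope}),
$$\sum_v w_v(x)f_v'(z)=g'(x).$$
The admissible $z$ are dense, so this holds for all $x,z\in I$. Now differentiate with respect to $z$.
\end{proof}

To evaluate the sum in Lemma \ref{grid}, we attach to every node $v$ a function $T_v(x,z)$, its \emph{error form}. For a source, $T_v=f_v''(z)$. For a null operation or the last operation, $T_v$ is obtained from the forms of the operands by the chain rule, with the partial derivatives evaluated at $x$. The lemma says that the last operation has error form zero.

From now on we identify a main node with its limiting function, and absorb negations into the operands. Put
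\begin{align*}
M(a,b)&=b(x)a''(z)+a(x)b''(z),\\
R(a,b)&=M(a,b)-(ab)''(z).
\end{align*}
Both are symmetric and bilinear, and $R(a,1)=0$. A product of nonzero analytic functions is nonzero, so there are exactly three kinds of null operation:
\begin{itemize}
\item a \emph{residual} $\fma(a,b,-c)$, where $a,b,c$ are main and $ab=c$, with form $R(a,b)$;
\item $\fma(k,N_1,N_2)$, where $N_1,N_2$ are null, with form $f_k(x)T_{N_1}+T_{N_2}$;
\item $N_1/k$, where $N_1$ is null, with form $T_{N_1}/k(x)$.
\end{itemize}
Hence the form of a null node is a linear combination of forms of residuals, with coefficients that are functions of $x$.

\subsection{One Residual Is Not Enough}

Algorithm \ref{newton} has the two residuals $\sigma$ and $\tau$. The following lemma shows that one cannot do the work of both, however much effort is spent on its operands.

\begin{lemma}\label{one}
Let $A,B,a,b$ be algebraic functions, analytic on $I$, with $AB=g$. There is no function $\lambda$ such that $M(A,B)=\lambda(x)R(a,b)$.
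\end{lemma}

\begin{proof}
The functions $A$ and $B$ never vanish, and they are not both affine. If $M(A,B)\equiv0$, then $A/B$ is a constant $\kappa$ and $A''=-\kappa B''$. As also $A''=\kappa B''$, both would be affine. So $M(A,B)\not\equiv0$.

Suppose that $\lambda$ exists. Then $R(a,b)\not\equiv0$, and for all $x$ in some subinterval, $R(a,b)$ lies in the span of $A''(z)$ and $B''(z)$. Let $V$ be the span of $1,x,A,B$. We may assume that
\begin{equation}\label{inV}
a,\ b,\ ab\in V.
\end{equation}
Indeed, if $1,a,b$ are linearly independent, then the vectors $(b(x),a(x),-1)$ span $\R^3$, which gives (\ref{inV}). Otherwise, say, $b=\kappa a+\kappa'$. Then $R(a,b)=\kappa R(a,a)$ and we may replace $b$ by $a$. Since $a$ is not constant, the vectors $(2a(x),-1)$ span $\R^2$, and (\ref{inV}) follows again.

Let $\dim V=d+1$, so that $d$ is $2$ or $3$. Choose a basis of $V$ from $1,x,A,B$ that includes $1$ and $x$. Its nonconstant members trace an arc whose Zariski closure is an irreducible curve $\Gamma$ spanning $\mathbb P^d$. Write $a,b,ab$ as affine forms $\ell_1,\ell_2,\ell_3$ in these coordinates. The polynomial $Q=\ell_1\ell_2-\ell_3$ vanishes on $\Gamma$. Moreover $R(a,b)$ is the sum, over the coordinates $\phi$, of $Q_\phi\,\phi''(z)$, where the partial derivative $Q_\phi$ is evaluated at the point of the arc with parameter $x$. In particular $Q\ne0$.

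We claim that $\Gamma$ has degree $d$. For $d=2$ this follows from $Q=0$. Let $d=3$. Then $A''$ and $B''$ are independent, so $B=\lambda Q_A$ and $A=\lambda Q_B$ on the arc. Differentiating $Q=0$ along the arc gives $\lambda Q_x=-g'=g/(2x)$. Hence the three polynomials
\begin{equation}\label{quadrics}
Q,\qquad AQ_A-2xQ_x,\qquad BQ_B-2xQ_x
\end{equation}
vanish on $\Gamma$. By (G2) it is enough to show that they are linearly independent.

Give the monomial $x^iA^jB^k$ the weight $(j-2i,\,k-2i)$. On the arc it is a constant multiple of $A^{j-2i}B^{k-2i}$. The ten monomials of degree at most two have distinct weights. The last two polynomials in (\ref{quadrics}) are obtained from $Q$ by multiplying each term by the first or the second component of its weight. So, at any point of the arc, the values of the terms of $Q$ are the nonzero coefficients of a linear relation among the vectors $(1,\text{weight})$. It follows that $Q$ has at least three terms.

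If the polynomials (\ref{quadrics}) were dependent, the weights of these terms would lie on a line, with primitive integer direction $(e,f)$, say. Then $Q=0$ would be a nontrivial polynomial equation for $A^eB^f$. That function would be constant, and all terms of $Q$ would be proportional on the arc. Since $AB=g$ is not constant, $e\ne f$. Hence $A$ and $B$ would be constant multiples of powers $x^\alpha$ and $x^\beta$, where $0,1,\alpha,\beta$ are distinct because $\dim V=4$. Each term of $Q$ is a multiple of a product of two of $1,x,A,B$. We would thus have three different unordered pairs from $\{0,1,\alpha,\beta\}$, repetition allowed, with the same sum. But different pairs with the same sum are disjoint, and at most one repeats a number, so three of them need five numbers. This proves the claim.

Now apply (G1). The function $s=\sqrt x=\gamma/(AB)$ lies in $\mathbb C(t)$, and its square $x$ has degree at most $d\le3$ in $t$. So $s$ has degree one and we may take $t=s$. From $s^2\in V$ we get $\deg P_0\le d-2$. Writing $A=P_A/P_0$ and $B=P_B/P_0$, we have
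$$sP_AP_B=\gamma P_0^2 .$$
This forces $d=3$, and makes both $P_0$ and $P_AP_B$ constant multiples of $s$. Then $A$ or $B$ is constant, which contradicts $\dim V=4$.
\end{proof}

We can now describe the last operation. If it were $\sqrt A$, Lemma \ref{grid} would make $A=g^2$ affine. If it were $A/B$, we would have $A''(z)=g(x)B''(z)$, so $A$ and $B$ would be affine and $g$ rational. If it were $\fma(a,b,c)$ with three main operands, its form would be $M(g,1)+R(a,b)$, which is nonzero by Lemma \ref{one}. If both of its factors were null, its form would be $g''(z)\ne0$. So it is one of
$$\text{(I)}\quad\fma(h,N,g),\qquad\qquad\text{(II)}\quad\fma(A,B,N)\ \text{ with }AB=g,$$
where $N$ is null and the other operands are main. Put $(A,B)=(g,1)$ in type (I) and $h=1$ in type (II). In both types Lemma \ref{grid} reads
\begin{equation}\label{key}
M(A,B)=-h(x)\,T_N .
\end{equation}
By Lemma \ref{one}, \emph{$T_N$ involves at least two residuals whose forms are nonzero and not proportional.}

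This proves Theorem \ref{main}(c), since a multiplication is never a residual, and a residual that is an addition has form $R(a,1)=0$.

\subsection{Counting Operations and Levels}\label{count}

Put $E_i=i(i-1)x^{-i}z^{i-2}$. Then $E_0=E_1=0$, and the other $E_i$ are linearly independent over the functions of $x$. If $a$ and $b$ are constant multiples of $x^i$ and $x^j$, then
$$M(a,b)=a(x)b(x)(E_i+E_j),\qquad R(a,b)=a(x)b(x)(E_i+E_j-E_{i+j}).$$

\begin{proof}[Proof of Theorem \ref{main}(a)]
The two residuals, the node $N$ and the last operation are four distinct operations. One of the remaining operations is a main square root, because $g$ is not rational. Another is a main division whose value is not integral over $\R[x]$, because $g$ is not integral while sums, products and square roots of integral functions are. This accounts for all six. Hence $N=\fma(k,N_1,N_2)$, where $k$ is main and $N_1,N_2$ are the residuals, and (\ref{key}) becomes
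\begin{equation}\label{two}
M(A,B)=-hk\,T_{N_1}-h\,T_{N_2}.
\end{equation}

If the square root precedes the division, it is $\sqrt x$, and the quotient is $\kappa/x$, $\kappa/\sqrt x$ or $\sqrt x/x$ up to sign. If the division comes first, it is a multiple of $1/x$, and the root is taken of it or of $x$. So, up to sign, the nonconstant main nodes before the last are $x$ and one of the following pairs, with $\kappa>0$:
$$\text{(i)}\ \ \sqrt x,\ \kappa/x;\qquad\text{(ii)}\ \ \sqrt x,\ \kappa/\sqrt x;\qquad\text{(iii)}\ \ \kappa^2/x,\ \kappa/\sqrt x.$$
A residual with nonzero form has two nonconstant factors whose product is again a node. We list the possible forms up to sign.

In case (i) they are $2xE_{1/2}$ and $\kappa E_{-1}$. No earlier node equals $g$, so the last operation has type (II), with $h=1$ and $M(A,B)=g(E_{1/2}+E_{-1})$. Then (\ref{two}) gives $g=\pm2x$ or $g=\pm\kappa$, which is false.

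In case (ii) the forms are
$$U_1=2xE_{1/2},\qquad U_2=\kappa(E_{1/2}+E_{-1/2}),\qquad U_3=\sqrt x\,(E_{-1/2}-E_{1/2}),$$
where $U_3$ is available only if $\kappa=1$. In case (iii) they are
$$U_4=\kappa^2E_{-1},\qquad U_5=\frac{\kappa^2}{x}(2E_{-1/2}-E_{-1}).$$
In both cases $M(A,B)=gE_{-1/2}$. Its unique expansions in the four possible pairs of forms are
$$\frac g\kappa U_2-\frac g{2x}U_1,\quad \frac g{\sqrt x}U_3+\frac g{2x}U_1,\quad \frac g2U_2+\frac g{2\sqrt x}U_3,\quad \frac g{2\kappa^2}U_4+\frac{gx}{2\kappa^2}U_5 .$$
By (\ref{two}), one coefficient is $\pm h$ and the other is $\pm hk$. No coefficient is constant, so the last operation has type (I). Hence $g$ is an earlier node and $\kappa=\gamma$.

Now $h$ is a node too, and comparison of exponents leaves only $h=\pm g$. The first expansion then needs $k$ to be a multiple of $1/x$, and case (ii) has no such node. The second and third have no coefficient equal to $\pm g$. The fourth needs $2\gamma^2=1$, which was excluded.
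\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
A null node of depth at most one has form zero. So does a null node of depth two that is not a residual. Since $N$ has depth at most three and involves two residuals, $N=\fma(k,N_1,N_2)$ with residuals $N_1,N_2$ of depth two. Thus (\ref{two}) holds again.

A node of depth at most one is a polynomial of degree at most two, a multiple of $1/x$, or $\pm\sqrt x$. If $\sqrt x$ occurs in a relation $ab=c$ among such nodes with $a,b$ nonconstant, then both $a$ and $b$ are $\pm\sqrt x$. So each of $T_{N_1}$ and $T_{N_2}$ is
\begin{equation}\label{kinds}
\text{either}\quad\pm2xE_{1/2}\quad\text{or}\quad\alpha(x)+\beta(x)z^{-3}\ \text{ with $\alpha,\beta$ rational functions.}
\end{equation}
For each $x$, therefore, $M(A,B)$ lies in the span $W$ of $1$, $z^{-3}$ and $z^{-3/2}$.

If $A/B$ were constant, $M(A,B)$ would be a nonzero multiple of $z^{-9/4}$. So it is not constant, and $A'',B''\in W$. Then $A$ and $B$ are linear combinations of $x^{-1},1,x^{1/2},x,x^2$. They are Laurent polynomials in $\sqrt x$ whose product is a monomial, so they are monomials, and their exponents must be $-1$ and $\frac12$. The last operation thus has type (II), with $h=1$ and $M(A,B)=g(E_{1/2}+E_{-1})$.

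It follows that one residual is of each kind in (\ref{kinds}). If $N_2$ is of the first kind, the coefficient of $z^{-3/2}$ in (\ref{two}) gives $g=\pm2x$. If it is of the second kind, the coefficient of $z^{-3}$ gives $2xg=-\beta$. Either way $g$ is rational, a contradiction.
\end{proof}

\subsection{Compensating a given estimate}

In \cite{borges} the compensation is also applied to an estimate obtained without a square root. For any estimate $y$ with relative error $O(\bu)$, the six operations of Algorithm \ref{newton} other than the square root give $\Delta=O(\bu)$. This count is optimal as well, whatever method produces the estimate.

\begin{theorem}\label{seed}
Let $\gamma=1$. Given $I$ and $C$, there are $\epsilon>0$ and $p_0$ such that the following holds for $p\ge p_0$. Let $y\colon\F\cap I\to\F$ be any function with $|y(x)/g(x)-1|\le C\bu$. Every $C$-bounded program with at most five operations and inputs $x$ and $y(x)$ has $\Delta\ge\epsilon$.
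\end{theorem}

\begin{proof}
Argue by contradiction as in Section \ref{analysis}, with $y$ as one more source and $f_y=F_y=g$. The proof of Lemma \ref{grid} used only that the sources are floating-point numbers satisfying (\ref{forward}), so (\ref{key}) still holds. There is now room for at most one main operation $v$ before the last.

None of $x^2$, $xg$, $g^2$ is a multiple of $1$, $x$ or $g$. So $v$ exists, (\ref{two}) holds, and the relations $ab=c$ of both residuals involve $v$. Either relation gives $v=\zeta x^i$ with $i\notin\{0,1,-\frac12\}$. The possible relations among the exponents are
$$i+1\in\{0,-\tfrac12\},\qquad i-\tfrac12\in\{0,1\},\qquad 2i\in\{1,-\tfrac12\},\qquad i\in\{2,\tfrac12,-1\}.$$
Two different ones must hold, so $i=\frac12$ or $i=-1$. At most one of the two has a constant $c$, and the other forces $\zeta=\pm1$. This is case (ii) or (iii) of Section \ref{count} with $\kappa=\gamma=1$, which was ruled out there.
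\end{proof}

\subsection{Developing a variant of depth four}

The depth bound is false without the bound on the constants. Algorithm \ref{newton} spends a level on adding its two residuals. We can make the multiplier of the last FMA do this addition, by giving both residuals a deliberate offset $\eta$ that is much larger than they are:
$$\frac{(\eta+e_1)(\eta+e_2)}{\eta}=\eta+e_1+e_2+\frac{e_1e_2}{\eta}.$$
The term $\eta$ is absorbed by starting from an estimate that is too small by the factor $1-\eta$. Let $\eta$ be a power of two, and define the constants $K=1/(2\eta)$ and $c=fl\big(2\eta/(1-\eta)\big)$.

\begin{algorithm} Compensation by a product of residuals
\hrule
\begin{algorithmic}
\State $s=\mathrm{sqrt}(x)$;\quad $r=(1-\eta)/x$;\quad $X=K*x$
\State $y=r*s$;\quad $w=r*r$;\quad $q=c*r$;\quad $S=K*s$;\quad $\rho=\fma(-s,s,x)$
\State $a=\fma(-X,y,S)$;\quad $b=\fma(w,\rho,q)$
\State \Return $\fma(a,b,y)$
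\end{algorithmic}
\hrule
\label{four}
\end{algorithm}

There are eleven operations. The only division and the only square root are both on the first level, so they can run in parallel.

\begin{theorem}\label{upper}
Let $\gamma=1$ and $2^8\bu\le\eta\le2^{-8}$. On every interval $I$, Algorithm \ref{four} has
$$\Delta\le 3\bu/\eta+10\eta .$$
In particular, for $p\ge16$ and $\eta=2^{-\lceil p/2\rceil}$ it has $\Delta\le13\sqrt{\bu}$.
\end{theorem}

\begin{proof}
The constant $1-\eta$ is in $\F$, and $X$ and $S$ are exact. Write $\langle j\rangle$ for a product of $j$ factors $1+\delta$ with $|\delta|\le\bu$, and note that $\bu\le2^{-16}$. Let $s=\sqrt x\,(1+\alpha)$, where $|\alpha|\le\bu$. Then
$$y=g(1+\alpha)(1-\eta)\langle2\rangle=g(1+\alpha)(1-\mu),\qquad|\mu-\eta|\le2.01\bu,$$
and therefore $a=K\sqrt x\,(1+\alpha)\mu\langle1\rangle$. Next,
$$q=\frac{2\eta}{x}\langle3\rangle,\qquad w\rho=-\frac{2\alpha}{x}(1-\eta)^2\Big(1+\frac\alpha2\Big)\langle4\rangle .$$
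Thus $q+w\rho=(2\eta/x)(1-\alpha/\eta+\omega)$, where
$$|\omega|\le3.01\bu+\frac{\bu}{\eta}(2\eta+5\bu)\le5.1\bu .$$
Including the rounding of $b$, we get
$$ab=g\mu\,(1-\alpha/\eta+\omega)\langle3\rangle=g\mu\,(1-\alpha/\eta+\omega'),\qquad|\omega'|\le8.2\bu .$$
Adding $y$ cancels the first-order terms:
$$\frac{y+ab}{g}-1=\frac{\alpha(\eta-\mu)}{\eta}+\mu(\omega'-\alpha).$$
Since $|\mu|\le1.01\eta$, this is at most $3\bu^2/\eta+10\eta\bu$ in absolute value. For the last claim, $\eta$ is $\sqrt{\bu}$ or $\sqrt{\bu/2}$.
\end{proof}

In double precision the returned value is thus within $0.5+1.4\cdot10^{-7}$ ulp of $1/\sqrt x$, barring overflow and underflow. Keeping $\eta$ fixed as $p$ grows shows that the $\epsilon$ of Theorem \ref{main}(b) must depend on $C$, and is $O(1/C)$.

\subsection{Weak rounding in six operations}

Theorem \ref{main}(a) concerns the error before the last rounding. The bare bound $\bu+O(\bu^2)$ on the relative error of the returned value asks for less, because half an ulp is a relative error close to $\bu$ only just above a power of two. On $[1,4]$ this slack is worth an operation.

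\begin{algorithm} Weak rounding for $1\le x\le4$
\hrule
\begin{algorithmic}
\State $r=1/x$
\State $y=\mathrm{sqrt}(r)$;\quad $\sigma=\fma(-x,r,1)$
\State $\tau=\fma(-y,y,r)$
\State $t=\fma(x,\tau,\sigma)$
\State \Return $\fma(0.25,t,y)$
\end{algorithmic}
\hrule
\label{six}
\end{algorithm}

\begin{theorem}
For $x\in\F\cap[1,4]$, Algorithm \ref{six} returns $g=1/\sqrt x$ with relative error at most $\bu+O(\bu^2)$.
\end{theorem}

\begin{proof}
Both $g$ and $y$ lie in $[\frac12,1]$, where the spacing of $\F$ is $\bu$. We have $|\sqrt r-g|\le\bu/\sqrt8$ for $x\le2$, and $|\sqrt r-g|\le\bu/4$ for $x\ge2$. So $e=g-y$ satisfies $|e|<0.86\bu$. Also $t=1-xy^2+O(\bu^2)$, which gives
$$\hat y=y+\frac{e}{2g}+O(\bu^2).$$
For large $p$ the result is therefore $y$ or its neighbor on the side of $g$. If it is $y$, then $|e|/(2g)\le\bu/2+O(\bu^2)$, which is the claimed bound. Otherwise $|e|\ge g\bu-O(\bu^2)$, and the absolute error is $\bu-|e|\le(1-g)\bu+O(\bu^2)$. This is at most $g\bu+O(\bu^2)$.
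\end{proof}

\section{Conclusions}

Among $C$-bounded programs, in large enough precision, Borges's Newton step removes the first-order error with the fewest operations and the least depth at once. Without the FMA, no such program of fixed length removes it at all. A large constant lowers the depth to four, at the price of an error $O(\bu^{3/2})$ before the last rounding, and the bare weak rounding inequality can be met with six operations on $[1,4]$.

The lower bounds come from a compactness argument that gives no value for $p_0$, so they do not decide the question in a particular IEEE format. We have also not determined whether unbounded constants allow $\Delta\to0$ with six operations, or whether six operations can keep the \emph{returned} value within $\frac12+o(1)$ ulp of $1/\sqrt x$ while $\Delta$ stays large.

\end{document}
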